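# Inclusion shapes without stable classical correctors, with application to topological derivatives in planar St. Venant–Kirchhoff elasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose.** Gangl and Sturm derived a formal topological derivative for a St. Venant–Kirchhoff material. It is stated for arbitrary inclusion shapes and is evaluated from a corrector. We ask whether a stable corrector exists for all shapes once the strain is small.

**Design/methodology/approach.** We study the set of deformation gradients at which every finite union of discs admits approximate correctors. The tools are null Lagrangians, the Eshelby tensor and the far field of a single disc.

**Findings.** Consider plane strain, a common Poisson ratio in $[0,1/3]$, and any inclusion material softer than the matrix. For every sufficiently small nonzero strain, one can add to the unit disc finitely many discs of arbitrarily small total area with the following effect. No piecewise smooth corrector with square integrable gradient preserves orientation and satisfies the Legendre–Hadamard condition. The same holds for the corrector problem truncated to any sufficiently large ball.

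**Originality/value.** The excluded solutions are not assumed to be small or to minimise the energy. Each fixed union of separated discs has such a corrector below some strain threshold, but no threshold works for all of them.

## 1. Introduction

The topological derivative [13] describes the response of a shape function $\mathcal J$ to a small inclusion $\omega_\varepsilon=z+\varepsilon\omega$,
$$
d\mathcal J(\Omega,\omega)(z)=\lim_{\varepsilon\searrow0}\frac{\mathcal J(\Omega\cup\omega_\varepsilon)-\mathcal J(\Omega)}{|\omega_\varepsilon|}.
$$
If the inclusion changes the principal part of the state equation, this limit is expressed through a corrector $K$, which solves a transmission problem in the whole space. Rigorous results for quasilinear equations go back to Amstutz and Bonnafé [1]. For strongly monotone scalar equations, Gangl and Sturm [6] allow every bounded open set $\omega$ containing the origin. Expansions with several inclusions in a linear problem are studied in [15].

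In [7], Gangl and Sturm extend their formula formally to a large class of systems, again for arbitrary shapes. Their main new example is a planar St. Venant–Kirchhoff body with a soft inclusion. The existence of $K$ is an assumption there. Since this material is strongly elliptic near the rotations, one might hope to justify the assumption for all smooth shapes by requiring the strain at $z$ to be small.

We show that this is impossible for piecewise smooth solutions that preserve orientation and satisfy the Legendre–Hadamard condition. We assume plane strain and a common Poisson ratio in $[0,1/3]$. The ratio of Young's moduli may be any number in $(0,1)$. This covers the data of [7, Example 5], which are $0.3$ and $10^{-4}$. For every small nonzero strain we obtain a finite union of discs for which no such corrector exists (Theorems 1 and 2).

The closest positive result we know is that of Neukamm and Schäffner [12]. They construct correctors for nonlinearly elastic periodic composites with a given regular geometry at small strains. On the negative side, the St. Venant–Kirchhoff energy is not quasiconvex [10]. This obstructs global minimisation but does not exclude elliptic equilibria. It is also known that hierarchical linear composites can amplify gradients without bound; see Faraco's work on Milton's laminates [5]. That mechanism motivates our construction, but a perturbation of it can only exclude solutions with small strain. Here we must also exclude buckled and self-stressed states, for which no uniqueness theorem is available.

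Several ingredients are borrowed. A multiple of the determinant is added to the energy as in [3, 12]. Lemma 5 follows the blow-up method of Evans [4]. The scaling identity for the Eshelby tensor is the one used by Knops and Stuart [9]; see [8] for its form with interfaces. The use of exterior normals of a closed set goes back to Bony [2].

## 2. Construction of inclusion shapes without correctors

We consider the closed set $\mathcal G$ of deformation gradients that tolerate every finite union of discs. If $F\in\mathcal G$, then the gradients in the far field of a disc loaded by $F$ also lie in $\mathcal G$, because much smaller inclusions can be placed there. We show that this forces $\mathcal G$ to spread from any small nonzero strain to a strong hydrostatic compression, where even a single disc cannot be tolerated.

### 2.1. Class of considered problems

**Assumption 1.** Both materials are of St. Venant–Kirchhoff type in plane strain, with the same Poisson ratio $\nu\in[0,1/3]$. The Young's moduli $E_1$ of the inclusion and $E_2$ of the matrix satisfy $\tau:=E_1/E_2\in(0,1)$.

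This assumption holds throughout, and all constants may depend on $\nu$ and $\tau$. Put
$$
\kappa=\frac{1-2\nu}{1-\nu}\in[\tfrac12,1],\qquad \rho=2-\kappa,\qquad \gamma=\frac{\kappa\rho}2,\qquad s_*=\sqrt{\rho/2}.
$$
Up to a constant factor, the stored energy is $a_\omega W$, where $a_\omega=\tau\chi_\omega+\chi_{\mathbf R^2\setminus\omega}$ and
$$
W(G)=\frac{1-\kappa}{4}\big(\operatorname{tr}(G^\top G-I)\big)^2+\frac\kappa4|G^\top G-I|^2=\frac{\theta^2}4-\frac\kappa2J^2+\frac\gamma2 .
$$
Here $\theta=|G|^2-\rho$ and $J=\det G$. The stress is $S(G)=DW(G)=\theta G-\kappa J\operatorname{cof}G$.

Let $\mathcal E$ be the closed set of all $G$ with $J\ge0$ that satisfy the Legendre–Hadamard condition
$$
D^2W(G)[H,H]=\theta|H|^2+2(G:H)^2-\kappa(\operatorname{cof}G:H)^2\ge0\quad\text{whenever }\det H=0. \tag{2.1}
$$
Let $\mathcal O$ be the family of finite unions of open discs with disjoint closures.

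**Definition 1.** Let $\omega\in\mathcal O$, let $B\subset\mathbf R^2$ be open, and let $f\in L^\infty(B)^2$. A continuous map $y:B\to\mathbf R^2$ is *admissible* for $\omega$ and $f$ if:

- it is $C^2$ in $B\cap\omega$ and in $B\setminus\overline\omega$, and $\nabla y$ extends continuously to $B\cap\partial\omega$ from each side;
- $\nabla y\in\mathcal E$ in both phases;
- $-\operatorname{div}(a_\omega S(\nabla y))=f$ in $B$ in the sense of distributions.

Condition (2.1) is necessary for a nonnegative second variation. Thus every orientation-preserving weak local minimiser with this regularity is admissible.

We write $V(H)=|H|^2+|H|^4$ and denote the mean value over $B$ by $\langle\cdot\rangle_B$. Integrals without a domain are taken over $\mathbf R^2$.

**Definition 2.** A matrix $F$ belongs to $\mathcal G_\omega$ if there are $R_n\to\infty$ and maps $y_n$, admissible in $B_{R_n}$ for $\omega$ and some $f_n$, such that
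$$
\langle V(\nabla y_n-F)\rangle_{B_{R_n}}+R_n^2\|f_n\|_\infty^2\to0 .
$$
We set $\mathcal G=\bigcap_{\omega\in\mathcal O}\mathcal G_\omega$. A matrix $\ell\ne0$ is a *normal* at $F\in\mathcal G$ if
$$
2\ell:(G-F)\le|G-F|^2\qquad\text{for all }G\in\mathcal G. \tag{2.2}
$$

Each $\mathcal G_\omega$ is closed, by a diagonal argument. The set $\mathcal G$ is invariant under multiplication by rotations on either side. If $F_0\notin\mathcal G$ and $F$ is a nearest point of $\mathcal G$, then $F_0-F$ is a normal at $F$.

### 2.2. Pointwise inequalities

Identify $\mathbf R^2$ with $\mathbf C$ and write $G\xi=G_+\xi+G_-\bar\xi$. Then
$$
G:H=2\operatorname{Re}(G_+\bar H_++G_-\bar H_-),\qquad \det G=|G_+|^2-|G_-|^2,\qquad(\operatorname{cof}G)_\pm=\pm G_\pm .
$$
Put $Z=|G_+|^2-\rho/2$ and $Y=|G_-|^2$, so that $\theta=2(Z+Y)$ and $J=Z-Y+\rho/2$. The modified stress $\tilde S(G)=S(G)+\gamma\operatorname{cof}G$ has the components
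$$
\tilde S_+=\alpha G_+,\quad \tilde S_-=\beta G_-,\qquad \alpha=\rho Z+(2+\kappa)Y,\quad \beta=(2+\kappa)Z+\rho Y.
$$
For $s\in(s_*,1]$ let $Z_s=s^2-\rho/2>0$ and $p_s=\rho(1-s^2)=\gamma-\rho Z_s$. Then $S(sI)=-p_ssI$ and $W(sI)=p_s(1-s^2)/2$. Expansion gives
$$
W_s(G):=W(G)-W(sI)+p_s(J-s^2)=\frac\rho2\big((Z-Z_s)^2+Y^2\big)+\big((2+\kappa)Z+\rho Z_s\big)Y, \tag{2.3}
$$
$$
\Phi(G):=S(G):G=2\rho J(J-1)+4Y(4Z+\rho). \tag{2.4}
$$
Since $Z-Z_s\ge|G_+-s|^2/2$ when $|G_+-s|\ge4$, we also have
$$
V(G-sI)\le C\big(|G_+-s|^2+Y+(Z-Z_s)^2+Y^2\big). \tag{2.5}
$$
At $G=sI$ the form (2.1) equals $2Z_s|H|^2+\rho s^2(\operatorname{tr}H)^2$. Hence $sI$ is an interior point of $\mathcal E$.

**Lemma 1.** *On $\mathcal E$ we have $Z\ge(2\kappa-1)Y\ge0$ and $\det\tilde S\ge0$. In particular $\theta\ge0$ and $W_s\ge0$.*

*Proof.* Since $|G_+|\ge|G_-|$, there are unit complex numbers $H_\pm$ with $\operatorname{Re}(G_\pm\bar H_\pm)=\pm|G_-|$. For this $H$, (2.1) reads $4\theta-16\kappa Y\ge0$. This is the first claim.

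For the second claim, let $G=\operatorname{diag}(\lambda_1,\lambda_2)$ with $\lambda_i\ge0$, and put $t=\lambda_1-\kappa\lambda_2/2$. Then $\tilde S$ is diagonal, and
$$
\tilde S_{11}=\theta\lambda_1-\kappa(Z-Y)\lambda_2\ge\theta t,\qquad \tilde S_{11}=\lambda_1\big(\lambda_1^2+(1-\kappa)\lambda_2^2\big)-\rho t\ge-\rho t .
$$
So $\tilde S_{11}\ge0$, and likewise $\tilde S_{22}\ge0$. The general case follows by isotropy. ∎

**Lemma 2.** *Let $q(F,G)$ be a polynomial in $G-F$ containing only terms of degrees $2$, $3$ and $4$, with coefficients continuous in $F$. Let $F_0$ be an interior point of $\mathcal E$, and suppose that $q(F_0,G)\ge cV(G-F_0)$ on $\mathcal E$, where $c\ge0$. Then $q(F,G)\ge(c-o(1))V(G-F)$ uniformly for $G\in\mathcal E$ as $F\to F_0$.*

*Proof.* Choose $r>0$ such that $F_0+H\in\mathcal E$ for $|H|\le r$. For such $H$ we have $q(F,F+H)=q(F_0,F_0+H)+o(1)V(H)$. On $|G-F|>r$, the difference between $q(F,G)/V(G-F)$ and $q(F_0,G)/V(G-F_0)$ tends to zero uniformly. ∎

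**Lemma 3.** *There is an open set $\mathcal U\subset\mathcal E$, invariant under rotations and containing $sI$ for all $s\in(s_*,1]$, with the following property. For each compact $\mathcal C\subset\mathcal U$ there are $c,C>0$ such that*
$$
\big(a_\omega S(G)-S(F)\big):H+2\gamma\det H\ge cV(H)-C\chi_\omega \tag{2.6}
$$
*for all $F\in\mathcal C$ and $G=F+H\in\mathcal E$. In particular, $DS(F)$ is strongly elliptic for $F\in\mathcal U$.*

*Proof.* In $\omega$ the inequality follows from $S(G):G\ge\frac12|G|^4-\rho|G|^2$. Outside $\omega$ its left side is $(\tilde S(G)-\tilde S(F)):H$. Take $F=sI$ and put $X=Z-Z_s$. Half of this expression equals
$$
\tfrac12(\alpha+\rho Z_s)|H_+|^2+\tfrac12\big(\rho X+(2+\kappa)Y\big)X+\beta Y .
$$
Lemma 1 gives $\alpha\ge0$ and $\beta\ge2Z+\frac32Y$. So the last display is at least
$$
\tfrac12Z_s|H_+|^2+\big(\tfrac12X^2-\tfrac32|X|Y+\tfrac32Y^2\big)+2ZY .
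$$
The bracket is positive definite in $(|X|,Y)$, and $Z_sY\le ZY+X^2+Y^2$. Thus (2.5) gives (2.6) for $F=sI$. Lemma 2 and isotropy finish the proof. ∎

Only $F$ is restricted to $\mathcal U$ in (2.6); the matrix $G$ ranges over all of $\mathcal E$. The next lemma determines the sign of the configurational force on an interface.

**Lemma 4.** *Let $G,G'\in\mathcal E$ and $|n|=1$. Suppose that $G'-G=b\otimes n$ and $S(G')n=\tau S(G)n$. Then*
$$
W(G')-\tau W(G)-b\cdot S(G')n\ge0 .
$$

*Proof.* As $W(G')\ge\tau W(G')$, it suffices to show that $\mathfrak D:=W(G')-W(G)-b\cdot S(G)n\ge0$.

Put $w=Gn^\perp=G'n^\perp$, $k=\kappa|w|^2$, $v=Gn$ and $v'=v+b$. Choose orthonormal coordinates in which $\det G=|w|v_1$ and $\det G'=|w|v_1'$. Write $\theta,\theta'$ for the values at $G,G'$. Then $S(G)n=((\theta-k)v_1,\theta v_2)$, and
$$
\mathfrak D=\tfrac14(2v\cdot b+|b|^2)^2+\tfrac12\big((\theta-k)b_1^2+\theta b_2^2\big).
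$$
Condition (2.1) gives
$$
(\theta-k)d_1^2+\theta d_2^2+2(v\cdot d)^2\ge0\qquad\text{for all }d\in\mathbf R^2, \tag{2.7}
$$
and the same holds for $\theta',v'$.

If $\theta\ge k$, then $\mathfrak D\ge0$. Assume $\theta<k$. Then $w\ne0$, and (2.7) gives $v_1>0$. The traction condition then gives $v_1'>0$ and $\theta'<k$.

We claim that $\theta'>\theta$. Suppose instead that $\Delta=\theta-\theta'\ge0$, and first let $\theta'>0$. The traction condition and $\tau<1$ imply
$$
v_1^2>v_1'^2\Big(1+\frac{2\Delta}{k-\theta'}\Big),\qquad v_2^2\ge v_2'^2\Big(1-\frac{2\Delta}{\theta'}\Big).
$$
The determinant of the form (2.7) for $G'$ is nonnegative, which means
$$
\frac{2v_1'^2}{k-\theta'}-\frac{2v_2'^2}{\theta'}\ge1 .
$$
Hence $\Delta=|v|^2-|v'|^2>\Delta$, a contradiction. If $\theta'=0$, then (2.7) forces $v_2'=0$ and $2v_1'^2\ge k$, and the same contradiction follows.

So $\theta'>\theta\ge0$. It follows that $|v_2'|\le|v_2|$ and $|v'|>|v|$, and therefore $b_1>0$.

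If $v\cdot b\ge0$, then (2.7) with $d=b$ gives $\mathfrak D\ge0$. Otherwise choose $d=(d_1,b_2)$ with $d_1>b_1$ and $v\cdot d=0$. Then (2.7) shows that $(\theta-k)b_1^2+\theta b_2^2\ge0$, and again $\mathfrak D\ge0$. ∎

### 2.3. Variation of the state

The following lemma shows that a deformation gradient in $\mathcal U$ is transmitted from a large ball down to the scale of the inclusions. The balls are concentric, with any centre.

**Lemma 5.** *Let $\mathcal C\subset\mathcal U$ be compact. There are $e_0,\iota,C>0$ such that the following holds for all $F\in\mathcal C$, all $\omega\in\mathcal O$ and all $y$ admissible in $B_R$ for $\omega$ and $f$.*

*(i) If $2r\le R$ and $b\in\mathbf R^2$, then*
$$
\langle V(\nabla y-F)\rangle_{B_r}\le C\Big(\Big\langle V\Big(\frac{y-Fx-b}{r}\Big)\Big\rangle_{B_{2r}}+r^2\|f\|_\infty^2+\frac{|\omega\cap B_{2r}|}{r^2}\Big).
$$

*(ii) Let $r\le R$. Suppose that $e=\langle V(\nabla y-F)\rangle_{B_R}+R^2\|f\|_\infty^2$ and $\phi=|\omega\cap B_R|/r^2$ are at most $e_0$. Then there is a matrix $F_r$ with*
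$$
|F_r-F|^2\le C(e+\phi),\qquad \langle V(\nabla y-F_r)\rangle_{B_r}\le C\big((r/R)^\iota e+\phi\big).
$$

*Proof.* (i) Let $K=y-Fx-b$ and $H=\nabla K$. Let $\zeta$ be a cut-off function between $B_r$ and $B_{2r}$. Test the equation with $\zeta^4K$ and use $\operatorname{div}\operatorname{cof}H=0$. By (2.6),
$$
\int\zeta^4V(H)\le C\int\Big(\zeta^3\big(|H|+|H|^3+\chi_\omega\big)\frac{|K|}r+\zeta^4|f||K|+\zeta^4\chi_\omega\Big).
$$
Young's inequality gives (i).

(ii) First let $R=1$, and let $F$ range over a compact neighbourhood $\mathcal C'\subset\mathcal U$ of $\mathcal C$. We claim that there are $h\in(0,1/4)$ and $e_1>0$ such that, if $e\le e_1$, some $F'$ satisfies
$$
|F'-F|^2\le Ce,\qquad\langle V(\nabla y-F')\rangle_{B_h}+h^2\|f\|_\infty^2\le\tfrac14e+C|\omega\cap B_1|. \tag{2.8}
$$
If $|\omega\cap B_1|\ge e_1e$, we can take $F'=F$. Arguing by contradiction, it therefore suffices to treat sequences with $0<e_n\to0$, $|\omega_n\cap B_1|/e_n\to0$ and $F_n\to F$.

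Let $v_n=(y_n-F_nx-b_n)/\sqrt{e_n}$ have mean zero. A subsequence converges to some $v$, weakly in $H^1(B_1)$ and strongly in $L^4(B_1)$. We have
$$
\big\|a_{\omega_n}S(\nabla y_n)-S(F_n)-DS(F_n)(\nabla y_n-F_n)\big\|_{L^1(B_1)}\le C(e_n+|\omega_n\cap B_1|)=o(\sqrt{e_n}).
$$
Hence $|\operatorname{div}(DS(F)\nabla v)|\le1$. Interior estimates for strongly elliptic systems with constant coefficients bound $v$ in $C^{1,1/2}(B_{1/2})$, uniformly for $F\in\mathcal C'$.

Take $F_n'=F_n+\sqrt{e_n}\,\nabla v(0)$. Part (i) gives
$$
\limsup_n e_n^{-1}\langle V(\nabla y_n-F_n')\rangle_{B_h}\le Ch,
$$
with $C$ independent of $h$ and of the sequence. Fixing $h$ with $Ch+h^2<1/4$ proves (2.8).

Now iterate (2.8) on the radii $r_j=h^jR\ge r$. The quantity corresponding to $e$ at step $j$ is at most $4^{-j}e+C|\omega\cap B_R|/r_j^2$. The square roots of these bounds sum to at most $C(\sqrt e+\sqrt\phi)$. For small $e_0$, the matrices therefore stay in $\mathcal C'$ and the iteration continues to the last $r_j\ge r$. This gives (ii). ∎

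### 2.4. Domain perturbation

We have no compactness for the gradients near the unit disc. We therefore record the integral relations that survive in the limit.

**Definition 3.** Let $G_n:\mathbf R^2\to\mathcal E$ be measurable maps, each of them bounded. Put
$$
a=a_{B_1},\qquad H_n=G_n-F,\qquad\Sigma_n=aS(G_n)-S(F),\qquad L=DS(F).
$$
The sequence is *balanced* at $F$, with bound $\Lambda$ and moment $M$, if:

- (B1) $\limsup_n\int V(H_n)\le\Lambda$ and $\int(\Sigma_n-LH_n)\to M$;
- (B2) $\int\det(\Sigma_n+t\operatorname{cof}H_n)\to0$ for every $t\in\mathbf R$;
- (B3) $\limsup_n\int\big(aW(G_n)-W(F)-S(F):H_n\big)\le0$.

Since $\det(\Sigma+t\operatorname{cof}H)=\det\Sigma+t\,\Sigma:H+t^2\det H$, condition (B2) implies
$$
\int\Sigma_n:H_n\to0,\qquad\int\det H_n\to0. \tag{2.9}
$$
The acoustic tensor at $F$, defined by $\mathsf A(\xi)b=L(b\otimes\xi)\xi$, is
$$
\mathsf A(\xi)=\theta(F)(\xi\cdot\xi)I+2F\xi\otimes F\xi-\kappa(\operatorname{cof}F)\xi\otimes(\operatorname{cof}F)\xi .
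$$
For $F\in\mathcal U$ and matrices $\ell,M$ we define
$$
m(\xi)=\ell\xi\cdot\mathsf A(\xi)^{-1}M\xi,\qquad\xi\in\mathbf R^2\setminus\{0\}. \tag{2.10}
$$

**Proposition 1.** *Let $\mathcal C\subset\mathcal U$ be compact. There are $\Lambda<\infty$ and sets $\omega^{(n)}\in\mathcal O$, consisting of $B_1$ and further discs whose total area tends to zero, with the following property. Suppose that, along a subsequence, $F_n\in\mathcal C\cap\mathcal G_{\omega^{(n)}}$ and $F_n\to F$. Then:*

*(i) $F\in\mathcal G$.*

*(ii) There is a sequence balanced at $F$, with bound $\Lambda$ and some moment $M$, such that $m$ is constant for every normal $\ell$ at $F$.*

*In particular, (ii) holds for every $F\in\mathcal C\cap\mathcal G$.*

*Proof.* **Step 1: the shapes.** The sets $\mathcal G_\omega$ are closed. By Lindelöf's theorem there are $\omega_1,\omega_2,\ldots\in\mathcal O$ with $\mathcal G=\bigcap_j\mathcal G_{\omega_j}$.

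Let $R_0\ge8$ be a large number, fixed in Step 2. Choose distinct points $x_i$ in $\{|x|>3R_0\}$ and labels $j(i)$ such that, for each $j$, the points with label $j$ are dense in this region. Choose $r_n\to0$ such that the closed balls $\overline B_{r_n}(x_i)$, $i\le n$, are disjoint and lie in this region. Set
$$
\omega^{(n)}=B_1\cup\bigcup_{i\le n}\big(x_i+\delta_n\omega_{j(i)}\big).
$$
Here $\delta_n\le r_n/n$ is so small that the $i$-th copy lies in $B_{r_n}(x_i)$ and the total area of the copies is at most $\min(1,r_n^2/n)$.

**Step 2: the far field.** By hypothesis there are $R_n\to\infty$ and maps $y_n$, admissible in $B_{R_n}$ for $\omega^{(n)}$ and $f_n$, with
$$
\langle V(\nabla y_n-F)\rangle_{B_{R_n}}+R_n^2\|f_n\|_\infty^2\to0 .
$$
As $|\omega^{(n)}|\le5$, Lemma 5(ii) gives
$$
\limsup_n\int_{B_r}V(\nabla y_n-F)\le\Lambda\qquad\text{for all }r>0,
$$
where $\Lambda$ depends on $\mathcal C$ but not on $R_0$. After subtracting constants and passing to a subsequence,
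$$
y_n\rightharpoonup y=Fx+K\ \text{ in }W^{1,4}_{\rm loc},\qquad a_{\omega^{(n)}}S(\nabla y_n)\rightharpoonup\sigma\ \text{ in }L^{4/3}_{\rm loc}.
$$
Here $\nabla K\in L^2(\mathbf R^2)$ and $\operatorname{div}\sigma=0$.

If $R_0$ is large in terms of $\mathcal C$, Lemma 5(ii) applies for large $n$ on each ball $B_{R_0/4}(x)$ with $|x|>R_0/2$. The area of the inclusions in such a ball tends to zero. By lower semicontinuity and Campanato's criterion, $\nabla y$ is Hölder continuous in $\{|x|>R_0/2\}$. Moreover, in this region
$$
|\nabla y-F|\le C/R_0,\qquad\limsup_n\langle V(\nabla y_n-\nabla y(x))\rangle_{B_r(x)}\le Cr^\iota\quad(r\le1). \tag{2.11}
$$
We fix $R_0$ so large that these values of $\nabla y$ lie in a compact subset of $\mathcal U$.

By (2.11) and a covering argument, $\nabla y_n\to\nabla y$ in $L^4_{\rm loc}(\{|x|>R_0/2\})$. So $\sigma=S(\nabla y)$ there, and $y$ is smooth there by elliptic regularity. Near the annulus $R_0\le|x|\le2R_0$ there are no inclusions. On this annulus Lemma 5(ii) gives uniform Hölder bounds, and thus $\nabla y_n\to\nabla y$ uniformly.

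**Step 3: the far field takes values in $\mathcal G$.** Fix $i$ and a small $R>0$. Apply Lemma 5(ii) on $B_R(x_i)$, with the matrix $\nabla y(x_i)$ and $r=r_n$. Together with (2.11), it gives
$$
\limsup_n\langle V(\nabla y_n-\nabla y(x_i))\rangle_{B_{r_n}(x_i)}\le CR^\iota .
$$
As $R$ is arbitrary, the left side vanishes. The maps $\delta_n^{-1}y_n(x_i+\delta_nx)$ are admissible in $B_{r_n/\delta_n}$ for $\omega_{j(i)}$, with forces bounded by $\delta_n\|f_n\|_\infty$. Hence $\nabla y(x_i)\in\mathcal G_{\omega_{j(i)}}$. Density and closedness give
$$
F+\nabla K(x)\in\mathcal G\qquad\text{for }|x|>3R_0. \tag{2.12}
$$
Since $\nabla K\in L^2$, this proves (i).

**Step 4: the balanced sequence.** Let $G_n=\nabla y_n$ in $B_{R_0}$ and $G_n=\nabla y$ outside. Put $g=\sigma-S(F)-L\nabla K$. Outside $B_{R_0}$ we have $|g|\le C|\nabla K|^2$. So $g\in L^1$, and (B1) holds with $M=\int g$.

Let $\zeta_R(x)=\zeta(x/R)$, where $\zeta\in C_c^\infty(B_2)$ equals $1$ on $B_1$. A divergence-free matrix field $N$ on a disc has the form $N=\operatorname{cof}\nabla\psi$. If $N$ is bounded near the support of a test function $\varphi$, then
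$$
2\int\varphi\det N=-\int N:(\psi\otimes\nabla\varphi), \tag{2.13}
$$
and the right side does not change when a constant is added to $\psi$.

The field $aS(\nabla y_n)-S(F)+t\operatorname{cof}(\nabla y_n-F)$ is bounded in $L^{4/3}(B_{2R_0})$ and has divergence $-f_n$. It becomes divergence free after adding a primitive of $f_n$, which tends to zero uniformly. Apply (2.13) with $\varphi=\zeta_{R_0}$. All terms on the annulus converge to those of the limit field $N=\sigma-S(F)+t\operatorname{cof}\nabla K$. Now add (2.13) for this $N$ with $\varphi=\zeta_R-\zeta_{R_0}$. By Poincaré's inequality, the remaining right side is bounded by $C\int_{B_{2R}\setminus B_R}|\nabla K|^2$. It tends to zero as $R\to\infty$, which proves (B2).

For (B3), consider the relative Eshelby tensor
$$
T(G)=\big(aW(G)-W(F)-S(F):H\big)I-H^\top\big(aS(G)-S(F)\big),\qquad H=G-F.
$$
In both phases of $B_{2R_0}$, differentiation gives $\operatorname{div}T(\nabla y_n)=(\nabla y_n-F)^\top f_n$. At a point of $\partial B_1$ with outer normal $\mathbf n$, let $G$ and $G'=G+b\otimes\mathbf n$ be the inner and outer traces of $\nabla y_n$. The outer trace of $T\mathbf n$ minus the inner trace is
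$$
\big(W(G')-\tau W(G)-b\cdot S(G')\mathbf n\big)\mathbf n .
$$
By Lemma 4 this is a nonnegative multiple of $\mathbf n$. Testing with $\zeta_{R_0}x$ therefore gives
$$
\int\zeta_{R_0}\operatorname{tr}T(\nabla y_n)\le-\int T(\nabla y_n):(x\otimes\nabla\zeta_{R_0})+o(1).
$$
For $|x|>R_0/2$ we have $\operatorname{div}T(\nabla y)=0$ and $|T(\nabla y)|\le C|\nabla K|^2$. Moving the cut-off to infinity as before, we obtain $\limsup_n\int\operatorname{tr}T(G_n)\le0$. In view of (2.9), this is (B3).

**Step 5: normals.** Let $\ell$ be a normal at $F$. The equation $\operatorname{div}(L\nabla K+g)=0$ gives
$$
\widehat{\nabla K}(\xi)=-\big(\mathsf A(\xi)^{-1}\hat g(\xi)\xi\big)\otimes\xi .
$$
The function $\hat g$ is bounded and continuous, and $\hat g(0)=M$. Hence, as $R\to\infty$, the functions $R^2\ell:\nabla K(Rx)$ converge as tempered distributions to the inverse Fourier transform of $-m$.

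By (2.2) and (2.12), these functions are at most $R^2|\nabla K(Rx)|^2$ for $|x|>3R_0/R$. This bound tends to zero in $L^1(\{|x|>r\})$ for each $r>0$. So the limit is nonpositive away from the origin.

The inverse Fourier transform of a smooth function homogeneous of degree zero is a multiple of the Dirac mass plus a principal value kernel, which is homogeneous of degree $-2$ and has mean zero on the circle [14, Chapter III, Theorem 6]. A nonpositive kernel with mean zero vanishes. Thus $m$ is constant. ∎

### 2.5. Computation of the far field

#### 2.5.1. The moment

**Lemma 6.** *A sequence balanced at $F$ with bound $\Lambda$ has moment $M\ne0$ in each of the following cases:*

*(i) $s\in(s_*,1)$ and $F$ is sufficiently close to $sI$, depending on $s$ and $\Lambda$;*

*(ii) $F\ne I$ is diagonal and sufficiently close to $I$.*

*Proof.* Write $H=G-F$ and $q(F,G)=W(G)-W(F)-S(F):H$.

(i) Put
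$$
q_1=q+p_s\det H,\qquad q_2=\Phi(G)-\Phi(F)-D\Phi(F):H-2\rho(2s^2-1)\det H .
$$
By (2.3), (2.4) and Lemma 1, on $\mathcal E$ we have
$$
q_1(sI,G)=W_s(G)\ge0,\qquad q_2(sI,G)=2\rho(J-s^2)^2+4Y(4Z+\rho)\ge0 .
$$
Let $o(1)$ denote terms that vanish as first $n\to\infty$ and then $F\to sI$, uniformly for given $\Lambda$. By Lemma 2, the integrals of $q_1(F,G_n)$ and $q_2(F,G_n)$ over $\mathbf R^2\setminus B_1$ are at least $-o(1)$. In their integrals over $B_1$, we may replace $F$ by $sI$ at the cost of $o(1)$.

Let $J_n=\det G_n$ and $\bar J_n=\langle J_n\rangle_{B_1}$. From (B3) and (2.9) we get
$$
\Big\langle\tau W(G_n)+p_s\Big(J_n-\frac{1+s^2}2\Big)\Big\rangle_{B_1}\le o(1).
$$
Thus $0\le\bar J_n\le(1+s^2)/2+o(1)$.

Next, $D\Phi(F)=S(F)+LF$. So (B1), (2.9) and (2.4) give
$$
\begin{aligned}
M:F&=\int q_2(F,G_n)-(1-\tau)\int_{B_1}\Phi(G_n)+o(1)\\
&\ge2\rho\int_{B_1}\big((J_n-s^2)^2+(1-\tau)J_n(1-J_n)\big)+o(1).
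\end{aligned}
$$
The last integrand is a convex function of $J_n$. It is strictly positive on $[0,(1+s^2)/2]$. Jensen's inequality yields $M:F>0$ for $F$ near $sI$.

(ii) Let $U=F-I$. Now $o(1)$ refers to $n\to\infty$ only. Since $\rho Z_1=\gamma$, formulas (2.3) and (2.5) give $W(G)+\frac\gamma2\det(G-I)\ge cV(G-I)$ on $\mathcal E$. Apply Lemma 2 to $q$ and to $q+\frac\gamma2\det H$. For small $U$ and a smaller $c>0$, we obtain
$$
aq(F,G)\ge cV(H)-\tfrac12\tau\gamma\det H .
$$
Hence (B3) and (2.9) imply
$$
c\int V(H_n)\le(1-\tau)\int_{B_1}\big(W(F)+S(F):H_n\big)+o(1). \tag{2.14}
$$
In particular, $\int V(H_n)\le C|U|^2+o(1)$. It follows that
$$
M=-(1-\tau)\int_{B_1}\big(S(F)+LH_n\big)+O(|U|^2)+o(1).
$$
We have $S(F):U=2W(F)+O(|U|^3)$ and $LU=S(F)+O(|U|^2)$. The right side of (2.14) is nonnegative, so
$$
M:U\le-(1-\tau)|B_1|\,W(F)+C|U|^3 .
$$
For diagonal $F$ near $I$ we have $W(F)\ge c|U|^2$. Hence $M:U<0$. ∎

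#### 2.5.2. The symbol

**Lemma 7.** *Let $s>s_*$ and $M\ne0$. The function $m$ in (2.10) is not constant in each of the following cases:*

*(i) $F$ is diagonal with $F_{11}\ne F_{22}$ and lies in a sufficiently small neighbourhood of $sI$, depending only on $s$, and $\ell\ne0$ is diagonal;*

*(ii) $F=sI$ and $\ell=\operatorname{diag}(1,-1)$.*

*Proof.* (i) Let $\theta=\theta(F)$ and $\Delta=F_{11}^2-F_{22}^2$. Then $\det\mathsf A(t,1)=A_4t^4+A_2t^2+A_0$, where
$$
A_4=\theta(\theta+2F_{11}^2-\kappa F_{22}^2),\quad A_0=\theta(\theta+2F_{22}^2-\kappa F_{11}^2),\quad A_2=A_4+A_0-2\kappa\Delta^2 .
$$
Consequently
$$
A_2^2-4A_0A_4=\Delta^2\big(\rho\theta(\rho\theta-4\kappa|F|^2)+4\kappa^2\Delta^2\big).
$$
Since $\rho<4\kappa$ and $0<\theta<|F|^2$, this is negative for the matrices $F$ under consideration. The polynomial therefore has four distinct roots $\pm t_0,\pm\bar t_0$.

Let $\mathsf B(\xi)$ be the adjugate of $\mathsf A(\xi)$. If $m$ is constant, then the polynomial $\ell\xi\cdot\mathsf B(\xi)M\xi$ is a multiple of $\det\mathsf A(\xi)$. At each of the four roots $\xi=(t,1)$, the complex matrix $\mathsf B(\xi)$ is symmetric and singular, so it has the form $b\otimes b$. Thus at each root either $\mathsf B(\xi)\ell\xi=0$ or $\mathsf B(\xi)M\xi=0$.

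Since $F$ and $\ell$ are real and diagonal, the first alternative is invariant under $t\mapsto-t$ and $t\mapsto\bar t$. So it holds at all four roots or at none. Hence one of the cubic vector polynomials $\mathsf B\ell\xi$ and $\mathsf BM\xi$ has four roots and vanishes identically. As $\mathsf B(\xi)$ is invertible for real $\xi\ne0$, we get $\ell=0$ or $M=0$, a contradiction.

(ii) For $|\xi|=1$ we have $\mathsf A(\xi)^{-1}=\theta^{-1}(I-c\,\xi\otimes\xi)$, with $c=\rho s^2/(\theta+\rho s^2)\in(0,1)$. In complex notation,
$$
\theta\,m(\xi)=\operatorname{Re}(M_+\xi^2+M_-)-c\operatorname{Re}(\xi^2)\operatorname{Re}(M_++M_-\bar\xi^2).
$$
If this is constant, its fourth harmonic gives $M_-=0$. Its second harmonic gives $M_+=c\operatorname{Re}M_+$, and so $M_+=0$. ∎

#### 2.5.3. Strong compression

**Lemma 8.** *If $s>s_*$ is sufficiently close to $s_*$, then $sI\notin\mathcal G$.*

*Proof.* Otherwise Proposition 1 provides a sequence balanced at $sI$. The constants below are independent of $s$ and $\Lambda$. By (B3), (2.9) and $\det G_n\ge0$,
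$$
\limsup_n\int_{\mathbf R^2\setminus B_1}W_s(G_n)\le|B_1|\big(W(sI)+p_ss^2\big)\le|B_1|. \tag{2.15}
$$
Put $N(G)=aS(G)+p_s\operatorname{cof}G$. Condition (B2) with $t=p_s$ says that $\int\det N(G_n)\to0$. We bound $\det N$ from below on $\mathcal E$.

In $B_1$ we have $N=\tau\tilde S+k\operatorname{cof}G$, where $k=p_s-\tau\gamma\ge(1-\tau)\gamma/2$ for $s$ near $s_*$. Moreover, $\tilde S:G\ge\rho\alpha\ge2Y$ and $J+Y\ge1/2$. By Lemma 1,
$$
\det N=\tau^2\det\tilde S+\tau k\,\tilde S:G+k^2J\ge2\tau kY+k^2J\ge c>0 .
$$

Outside $B_1$ we have $N=\tilde S-\rho Z_s\operatorname{cof}G$. We claim that $\det N\ge-C\sqrt{Z_s}\,W_s$ when $Z_s\le1/4$. If $Z+Y\le\sqrt{Z_s}$, then (2.3) gives
$$
\det N\ge-|N_-|^2=-(\beta+\rho Z_s)^2Y\ge-2(\beta+\rho Z_s)W_s\ge-C\sqrt{Z_s}\,W_s .
$$
If $Z+Y>\sqrt{Z_s}$, then $Z+Y\ge2Z_s$, and so $W_s\ge c(Z+Y)^2$. By Lemma 1,
$$
\det N\ge-\rho Z_s\,\tilde S:G\ge-CZ_s(Z+Y)(1+Z+Y)\ge-C\sqrt{Z_s}\,W_s .
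$$
This proves the claim.

With (2.15) we conclude that $0\ge c-C\sqrt{Z_s}$. This is false for $s$ close to $s_*$. ∎

### 2.6. Summary

**Theorem 1.** *Let Assumption 1 hold. There is $\eta>0$ with the following property. For every compact set*
$$
\mathcal K\subset\{F:\ 0<\operatorname{dist}(F,SO(2))\le\eta\}
$$
*and every $\delta>0$, there is $\omega\in\mathcal O$ with $\mathcal G_\omega\cap\mathcal K=\emptyset$. The set $\omega$ consists of the unit disc and finitely many further discs of total area less than $\delta$.*

*Proof.* For each $s\in(s_*,1]$, fix a compact neighbourhood $\mathcal C_s\subset\mathcal U$ of $sI$, and take the corresponding bound $\Lambda$ from Proposition 1. In the plane of diagonal matrices, choose an open disc $\mathcal N_s\subset\mathcal C_s$ centred at $sI$. Take it so small that the diagonal entries are positive and Lemmas 6 and 7(i) apply. Put
$$
\mathcal N=\bigcup_s\mathcal N_s,\qquad\mathcal N^+=\mathcal N\cap\{F_{11}>F_{22}\}.
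$$
The set $\mathcal N^+$ is connected, being a union of half discs centred along a segment.

There is no normal at any $F\in\mathcal G\cap\mathcal N^+$. Indeed, by (2.2) a normal is orthogonal to the orbit $\{QFQ':Q,Q'\in SO(2)\}$. The tangent space of this orbit at $F$ consists of all off-diagonal matrices, so the normal is diagonal. Proposition 1(ii) then contradicts Lemmas 6 and 7(i).

Suppose that $\mathcal G\cap\mathcal N^+$ has a relative boundary point in $\mathcal N^+$. Take $F_0\notin\mathcal G$ very close to it, and a point of $\mathcal G$ nearest to $F_0$. This point has a normal. After rotations it lies in $\mathcal N^+$, which is impossible. So $\mathcal N^+$ is either contained in $\mathcal G$ or disjoint from it.

In the first case, closedness gives $sI\in\mathcal G$ for all $s\in(s_*,1]$, contrary to Lemma 8. Hence $\mathcal G\cap\mathcal N^+=\emptyset$. By invariance under rotations, $\mathcal G\cap\mathcal N$ contains only multiples of $I$.

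Suppose that $sI\in\mathcal G\cap\mathcal N$ with $s\ne1$. All points of $\mathcal G$ near $sI$ are then conformal matrices. So a small multiple of $\operatorname{diag}(1,-1)$ is a normal at $sI$. Now Proposition 1(ii) contradicts Lemmas 6 and 7(ii).

Let $\eta$ be smaller than the radius of $\mathcal N_1$. The closed $\eta$-neighbourhood of $SO(2)$ lies in $\mathcal U$, and we have shown that $\mathcal G\cap\mathcal K=\emptyset$. Apply Proposition 1 with $\mathcal C=\mathcal K$. By part (i) and compactness, $\mathcal G_{\omega^{(n)}}\cap\mathcal K=\emptyset$ for all large $n$. We take $\omega=\omega^{(n)}$ with $n$ large. ∎

## 3. Application to the topological derivative

We return to the setting of [7, Example 5]. A bounded domain $\mathsf D$ contains the soft material in $\Omega$, and $z\in\mathsf D\setminus\overline\Omega$. The body force takes the constant values $f_1$ in the soft material and $f_2$ in the stiff one. The displacements $u_0$ and $u_\varepsilon$ solve the state equation for $\Omega$ and for $\Omega\cup\omega_\varepsilon$, respectively. With $F=I+\nabla u_0(z)$, the corrector equation of [7, Theorem 1] implies
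$$
\int\big(a_\omega S(F+\nabla K)-S(F)\big):\nabla\psi=0\qquad\text{for all }\psi\in C_c^\infty(\mathbf R^2)^2. \tag{3.1}
$$
For the computations in [7], this equation is posed on a large ball $B_R$ with $K=0$ on $\partial B_R$. We call $K$ admissible if $Fx+K$ is admissible, and $u_\varepsilon$ admissible if $x+u_\varepsilon$ is.

**Theorem 2.** *Let Assumption 1 hold, and let $\eta$, $\mathcal K$ and $\omega$ be as in Theorem 1 and its proof. Suppose that $u_0$ is differentiable at $z$ and $F=I+\nabla u_0(z)\in\mathcal K$.*

*(i) Equation (3.1) has no admissible solution with $\nabla K\in L^2(\mathbf R^2)$, and none with $K(x)=o(|x|)$ at infinity.*

*(ii) For all sufficiently large $R$, the truncated equation has no admissible solution $K\in W_0^{1,4}(B_R)^2$.*

*(iii) There is no sequence $\varepsilon_n\searrow0$ for which the states $u_{\varepsilon_n}$ are admissible in a fixed ball around $z$ and converge to $u_0$ in $L^4$ on that ball.*

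*(iv) Suppose also that $\Omega=\emptyset$, that the whole boundary is clamped, and that $\|\nabla u_0\|_\infty\le\eta$. Then, for all sufficiently small $\varepsilon$, the perturbed state equation has no admissible solution in $W_0^{1,4}(\mathsf D)^2$.*

*Proof.* In each case we show that the contrary would imply $F\in\mathcal G_\omega$.

(i) There are constants $b_R$ with $\langle V((K-b_R)/R)\rangle_{B_{2R}}\to0$. If $\nabla K\in L^2$, this follows from the Sobolev–Poincaré inequality, and if $K=o(|x|)$ it is clear. Lemma 5(i) gives $\langle V(\nabla K)\rangle_{B_R}\to0$.

(ii) Test with $K$ and use $\int_{B_R}\det\nabla K=0$. By (2.6), $\int_{B_R}V(\nabla K)\le C|\omega|$. So the mean values tend to zero along any sequence $R_n\to\infty$.

(iii) Choose $r_n\to0$ so slowly that $r_n/\varepsilon_n\to\infty$ and
$$
\Big\langle V\Big(\frac{u_{\varepsilon_n}-u_0(z)-\nabla u_0(z)(x-z)}{r_n}\Big)\Big\rangle_{B_{2r_n}(z)}\to0 .
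$$
Lemma 5(i) gives $\langle V(I+\nabla u_{\varepsilon_n}-F)\rangle_{B_{r_n}(z)}\to0$. After rescaling by $\varepsilon_n$, we obtain a sequence as in Definition 2, with $R_n=r_n/\varepsilon_n$ and forces of size $O(\varepsilon_n)$.

(iv) Subtract the two state equations and test with $w=u_\varepsilon-u_0$. The coefficient $\gamma$ in (2.6) does not depend on $F$, so the determinant integrates to zero. Hence
$$
c\int_{\mathsf D}V(\nabla w)\le C|\omega_\varepsilon|+|f_1-f_2|\int_{\omega_\varepsilon}|w| .
$$
By Poincaré's inequality, $w\to0$ in $L^4(\mathsf D)$ as $\varepsilon\searrow0$. Now (iii) applies. ∎

**Remark 1.** In case (iv), the cost $\mathcal J(\Omega\cup\omega_\varepsilon)$ cannot be evaluated on any admissible state. In particular, no load stepping procedure for the continuous problem can end at a stable, orientation-preserving classical equilibrium. There is no conflict with the Taylor tests for elasticity in [7], which use a single disc or ellipse.

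## 4. On the existence of correctors for a fixed shape

The shape in Theorem 1 has to depend on $\mathcal K$. This follows from a standard perturbation argument, which we include to show that the order of the quantifiers is sharp.

We use the following case of a theorem of Li and Nirenberg [11, Theorem 1.1]. Suppose that the coefficients $\mathbb A$ are constant on each of finitely many smooth subdomains and define a coercive form on $H_0^1$. Then a weak solution of $\operatorname{div}(\mathbb A\nabla K+g)=0$ is piecewise $C^{1,1/8}$ on interior subsets. Its norm there is bounded by its $L^2$ norm and the piecewise $C^{0,1/8}$ norm of $g$.

**Proposition 2.** *Let Assumption 1 hold. For each $\omega\in\mathcal O$ there is $\eta_\omega>0$ such that (3.1) has an admissible solution with $\nabla K\in L^2(\mathbf R^2)$ whenever $\operatorname{dist}(F,SO(2))<\eta_\omega$.*

*Proof.* After a rotation, $F$ is close to $I$. Let $\mathcal X$ be the Banach algebra of matrix fields in $L^2(\mathbf R^2)$ with finite $C^{0,1/8}$ norm in each phase. Put $L_0=DS(I)$.

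For $g\in\mathcal X$, Korn's inequality and the Lax–Milgram lemma give a unique gradient $\nabla K\in L^2$ with $\operatorname{div}(a_\omega L_0\nabla K+g)=0$. Apply the estimate above on a ball containing $\overline\omega$ and on unit balls away from $\omega$. It shows that the map $\mathcal T:g\mapsto\nabla K$ is bounded on $\mathcal X$.

Equation (3.1) holds if $H=\nabla K$ satisfies
$$
H=\mathcal T\Big((\tau-1)\chi_\omega S(F)+a_\omega\big(S(F+H)-S(F)-L_0H\big)\Big).
$$
At $H=0$ the right side has norm at most $C|F-I|$. On a small ball of radius $r$ its Lipschitz constant is at most $C(|F-I|+r)$. So there is a fixed point with $\|H\|_{\mathcal X}\le C|F-I|$. The values of $F+H$ lie near $I$, hence in $\mathcal U$, and $K$ is smooth in each phase by elliptic regularity. ∎

By Theorem 2(i), the thresholds $\eta_\omega$ have infimum zero. This holds even among shapes that differ from the unit disc by arbitrarily small area, and for every fixed $\tau<1$, however close to $1$.

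## Conclusion and Outlook

Under Assumption 1, the formula of [7] cannot be justified with admissible correctors for all smooth inclusion shapes by a smallness condition on the strain alone. Each finite union of separated discs has an admissible corrector at sufficiently small strains, while each small nonzero strain has such a union without one.

The result has limits. The shapes are disconnected and are obtained by compactness, so we have no bound on the number of discs. We do not exclude weak solutions that lack the regularity of Definition 1. Stiff inclusions, Poisson ratios above $1/3$ and three space dimensions are not covered. It would also be interesting to know whether a single polygon, such as the L-shaped inclusion in the scalar examples of [7], already fails at arbitrarily small strains.
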